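# Lower Bounds for Propagating Ambiguity Sets in Data-driven Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small ambiguity sets can be kept when they are propagated through an unknown stochastic system, each set containing the image of its predecessor. We consider Langevin dynamics on the $d$-dimensional torus with a potential of smoothness $r>2$, learned from $m$ independent equilibrium transitions. The width of a set is the range of expected values that it allows for one smooth, nonconstant loss. For $d>2r+2$, we prove two worst-case lower bounds. Sets of any shape have width at least of order $m^{-(2r+1)/(2r+d)}$, even for a system started at equilibrium, whose expected loss can be estimated at rate $m^{-1/2}$. Maximum mean discrepancy (MMD) balls of any continuous kernel fixed in advance have width at least of order $m^{-\theta^T/2}$ after $T$ steps, where $\theta=(2r+2)/d$. They therefore need a sample size doubly exponential in the horizon. The first bound is attained at all horizons by MMD balls with a learned kernel, and the exponent in the second is sharp. For $d<2r+2$, the optimal width is of order $m^{-1/2}$.

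## 1 Introduction

We study the statistical cost of propagating a set of probability distributions through a system known only from data. Zhu [1] posed the task of passing from the ambiguity set at one time to the set at the next. We ask for its optimal solution.

**Problem 1.1** (Optimal ambiguity set propagation). Given $m$ transitions of an unknown Markov kernel $P$, construct sets of distributions $\mathcal M_0,\mathcal M_1,\dots$ such that, with high probability, $\mathcal M_0$ contains the initial law and $\mathcal M_iP\subset\mathcal M_{i+1}$ for every $i$. How small can $\mathcal M_T$ be?

The inclusion is what protects against distribution shift: any law allowed at time $i$ remains covered afterwards. Distributionally robust optimization uses a set through the worst expected value of a loss $\ell$ [2]. We therefore measure it by its *width*

$$w(\mathcal M)=\sup_{p\in\mathcal M}\int\ell\,dp-\inf_{p\in\mathcal M}\int\ell\,dp .$$

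The algorithm of [1] fixes a kernel and propagates MMD balls by an affine recursion for the radius. Its guarantee refers to a regularized version of $P$. At a fixed regularization level and horizon, the radii are of order $m^{-1/2}$ in every dimension. One might hope to obtain the same guarantee for the true dynamics by a finer analysis, a better kernel or a different geometry. The following instance of our results shows that this is impossible.

**Example 1.2.** Consider Langevin dynamics on the 16-dimensional torus, with an unknown potential of smoothness 3, started at equilibrium. The state distribution never changes, so a sample mean predicts the expected loss at every time with error of order $m^{-1/2}$. Nevertheless, every solution of Problem 1.1 has worst-case width at least of order $m^{-7/22}$ after one step. With MMD balls of a fixed continuous kernel, the successive widths are at least of order

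$$m^{-1/4},\quad m^{-1/8},\quad m^{-1/16},\quad\dots$$

Our contributions concern Langevin dynamics on the torus, with potentials in a known ball of smoothness $r>2$ and independent equilibrium transitions as data.

**1.** We find the minimax width in Problem 1.1 over sets of arbitrary shape, for a smooth loss and a start at equilibrium. It is

$$\varepsilon_m=m^{-\min\left\{\frac12,\ \frac{2r+1}{2r+d}\right\}},$$

up to a factor $\log^2m$ when $d=2r+2$ (Theorems 3.1 and 3.3). The lower bound holds from the first step. The upper bound holds at all horizons and uses MMD balls whose kernel depends on the data and on $m$.

**2.** For $d>2r+2$ and every continuous kernel, we construct one potential for which each ball-to-ball step turns a diameter $\rho$ into at least $c\rho^{(2r+2)/d}$ (Theorem 3.2). This happens even if that potential is revealed and the centers and radii are chosen optimally. The exponent is sharp, and the balls also grow to constant width when $d=2r+2$.

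## 2 Preliminaries

### 2.1 Dynamics and data

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, consider

$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .$$

The generator $L_V=\Delta-\nabla V\cdot\nabla$ is self-adjoint with respect to the invariant law $\mu_V\propto e^{-V}$. Let $K_V^t=e^{tL_V}$ be the Koopman semigroup. We fix a lag $\tau>0$ and put $P_V=K_V^\tau$. We identify measures with their densities when these exist, and write $p(f)=\int f\,dp$ and $(pP_V)(f)=p(P_Vf)$.

Let $\Pi_0,\Pi_1,\dots$ be smooth Littlewood–Paley blocks and $S_j=\Pi_0+\dots+\Pi_j$. Both $\Pi_j$ and $S_j$ map into the space $\mathcal T_j$ of real trigonometric polynomials with frequencies of length at most $2^{j+1}$. The Hölder–Zygmund norm

$$\|f\|_{\mathcal C^a}=\sup_j2^{ja}\|\Pi_jf\|_\infty$$

is equivalent to the usual Hölder norm for noninteger $a>0$.

**Assumption 1.** The potential lies in $\mathcal V=\{V:\|V\|_{\mathcal C^r}\le R\}$, where $r>2$ and $R>0$ are known. The loss $\ell$ is $C^\infty$ and nonconstant.

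**Assumption 2.** The data are $m$ independent pairs with $x_l\sim\mu_V$ and $y_l\sim P_V(x_l,\cdot)$. The initial law is $p_0^V=g_0\mu_V/\mu_V(g_0)$ for a known positive $g_0\in C^\infty$.

As in [1], the initial law is specified relative to the invariant measure. We write $J_V$ for the law of one pair and $\mathbb P_V$ for the law of the data. By reversibility, the law after $i$ steps is

$$p_i^V=g_i^V\mu_V,\qquad g_i^V=P_V^ig_0/\mu_V(g_0).$$

Throughout,

$$s=r+1,\qquad\theta=\min\{1,2s/d\}.$$

### 2.2 Kernels and ambiguity tubes

For a continuous positive definite kernel $k$, let $\mathbb H$ be its reproducing kernel Hilbert space (RKHS). Put $\mathcal E\sigma=\int k(x,\cdot)\,d\sigma(x)$, so that

$$\operatorname{MMD}(p,q)=\|\mathcal E(p-q)\|_{\mathbb H}=\sup_{\|f\|_{\mathbb H}\le1}(p-q)(f).$$

A *$k$-ball* is a set of probability measures of the form $\{p:\|\mathcal Ep-e\|_{\mathbb H}\le\varrho\}$. The center $e\in\mathbb H$ is arbitrary, so the signed centers produced by regression are allowed.

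**Definition 2.1.** A sequence $(\mathcal M_i)_{i\ge0}$ of sets of probability measures is a *propagated tube for $V$* if

$$p_0^V\in\mathcal M_0\qquad\text{and}\qquad\mathcal M_iP_V\subset\mathcal M_{i+1}\quad\text{for all }i\ge0.$$

Fix $\alpha\in(0,1/4]$. A *scheme* maps the data to a sequence of sets so that, for every $V\in\mathcal V$, the event $A_V$ that they form a propagated tube for $V$ is measurable and $\mathbb P_V(A_V)\ge1-\alpha$.

Finite horizons are included by letting the later sets contain all laws. Statements about widths that hold with a given probability are understood to hold on a measurable event of that probability.

Constants $c,C>0$ may depend on $d,r,R,\tau,g_0,\ell,\alpha$, and on a fixed kernel or exponent named in a statement. They never depend on $m$, the horizon or the scheme.

## 3 Limits of propagating ambiguity sets

### 3.1 Sets of arbitrary shape

**Theorem 3.1** (Lower bound in every geometry). *Let Assumptions 1 and 2 hold with $g_0=1$. For all sufficiently large $m$ and every scheme, there is $V\in\mathcal V$ such that, with $\mathbb P_V$-probability at least $1/4$,*

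$$w(\mathcal M_T)\ge c\,\varepsilon_m\qquad\text{for all }T\ge1 .$$

The theorem applies to Wasserstein balls, divergence balls, learned ellipsoids and nonconvex sets alike.

The reason is that the data cannot resolve oscillations of $V$ with wavelength $h=m^{-1/(2r+d)}$ and amplitude a small multiple of $h^r$. A scheme must therefore produce sets that are valid for many potentials at once. If $V$ and $U$ are two of them, then $\mathcal M_1$ contains $\mu_VP_U$, the equilibrium of one system advanced by the other. When the two oscillations are suitably out of phase, this switch transports mass in a consistent direction and changes the expected loss by order $h^{2r+1}$. This exceeds $m^{-1/2}$ exactly when $d>2r+2$. The proof is in Appendix B.

### 3.2 Balls of a fixed kernel

If $\mathbb H$ contains only constants, every nonempty $k$-ball contains all laws and has constant width. We exclude this trivial case.

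**Theorem 3.2** (Lower bound for every fixed kernel). *Let Assumptions 1 and 2 hold with $d\ge2r+2$. Let $k$ be a continuous kernel whose RKHS contains a nonconstant function. There is $V\in\mathcal V$ with the following properties.*

1. *$P_V\mathbb H\not\subset\mathbb H$.*
2. *Every propagated tube of $k$-balls for $V$ whose initial MMD diameter is $\rho>0$ satisfies $\liminf_Tw(\mathcal M_T)\ge c$. If $d>2r+2$, it also satisfies*
$$w(\mathcal M_T)\ge c\,\rho^{\theta^T}\qquad\text{for all }T\ge1 .$$
*The constant $c$ does not depend on $\rho$.*
3. *If $d>2r+2$, then for every $m$ and every scheme that returns $k$-balls, with $\mathbb P_V$-probability at least $1/4$,*
$$w(\mathcal M_T)\ge c\,m^{-\theta^T/2}\qquad\text{for all }T\ge1 .$$

Thus, for $d>2r+2$, keeping the width below a small constant at time $T$ with probability above $3/4$ requires

$$m\ \ge\ \exp\Big(2\Big(\frac d{2r+2}\Big)^{T}\Big).$$

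The radius $R$ may be arbitrarily small, and the system mixes exponentially fast. The exact images $\mathcal M_0P_V^T$ shrink to a point, so the growth comes entirely from enclosing each image in a new ball. A ball of diameter $\rho$ admits oscillations of the density with constant amplitude and wavelength about $\rho^{2/d}$. Our potential converts them into a change of order $\rho^{2s/d}$ in a fixed observable. The proof is in Appendix C.

### 3.3 Matching propagation schemes

Define $N$ by $2^N\le m^{1/(2r+d)}<2^{N+1}$. We use the Hilbert norm

$$\|f\|_m^2=\sum_{j\ge0}\omega_j^{-2}4^{js}\|\Pi_jf\|_2^2,\qquad
\omega_j=\begin{cases}1+j,&d<2s,\\ 1+\min\{j,|j-N|\},&d\ge2s.\end{cases}$$

We view $J_V$ as the bilinear form $J_V(g,f)=\mu_V(g\,P_Vf)$ and estimate it by

$$\hat J(g,f)=\frac1m\sum_{l=1}^mS_Ng(x_l)\,S_Nf(y_l).$$

For a bilinear form $B$, put

$$[B]=\sup\{|B(g,f)|:\|g\|_{\mathcal C^s}\le1,\ \|f\|_m\le1\}.$$

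Let $\bar\varepsilon_m=\varepsilon_m\log^2m$ if $d=2s$, and $\bar\varepsilon_m=\varepsilon_m$ otherwise.

> **Algorithm 1** (Propagation with a learned kernel)
>
> *Data:* the $m$ transitions and constants $\eta,C_0>0$.
>
> 1. Choose $U\in\mathcal V$ that minimizes $[\hat J-J_U]$ to within $1/m$.
> 2. Let $\hat k$ be the reproducing kernel of $\mathcal T_{\lceil\log_2m\rceil}$ with squared norm $\mu_U(f^2)+\eta\|f\|_m^2$.
> 3. Let $\mathcal M_i$ be the $\hat k$-ball of radius $C_0\bar\varepsilon_m$ around $p_i^U$.
>
> *Result:* the tube $(\mathcal M_i)_{i\ge0}$.

**Theorem 3.3** (Sharpness). *Let Assumptions 1 and 2 hold, and let $m$ be sufficiently large.*

1. *For suitable $\eta,C_0$, Algorithm 1 is a scheme and $\sup_Tw(\mathcal M_T)\le C\bar\varepsilon_m$.*
2. *If $d<2r+2$, there is a continuous kernel, independent of $m$ and the data, whose balls give a scheme with $w(\mathcal M_T)\le C^{T+1}m^{-1/2}$. If $R$ is small enough, the bound is $Cm^{-1/2}$ for all $T$.*
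3. *If $d\ge2r+2$, there is a continuous kernel, independent of $m$ and the data, whose balls give, for each fixed $\vartheta\in(0,\theta)$, a scheme with $w(\mathcal M_T)\le Cm^{-\vartheta^T/2}$ for all $T$.*

The proof is in Appendix D.

### 3.4 Further related works

Wasserstein balls are propagated through given maps in [3, 4]. The planner of [5] limits their growth by relearning sets from fresh samples, which gives up the inclusion in Definition 2.1. Inzerilli et al. [6] prove time-uniform MMD bounds for forecasting one trajectory of laws, and control the powers of the estimator under an RKHS invariance assumption. We know of no earlier minimax lower bound for Problem 1.1.

Koopman invariance of RKHSs is studied in [7, 8], including positive results for Gaussian kernels with linear SDEs and for Sobolev kernels with sufficiently regular transition densities. Contraction and relaxation in MMD are studied in [9, 10]. In particular, [9] rules out strict contraction under rescaling for saturating radial kernels. Theorem 3.2 covers all continuous kernels and rules out even a finite Lipschitz constant.

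The closest antecedent of Theorem 3.2 is the work of Schölpple and Steinwart [11]. They show that spaces of smoothness below $d/2$ do not embed in an RKHS with bounded kernel; see also [12]. Our choice of signs in Appendix C uses the same Hilbert space obstruction. We realize it within one diffusion, include the critical dimension, and show that it recurs at every step for arbitrary centers.

The rate $\varepsilon_m$ is known from estimating an $r$-smooth density uniformly over all $(r+1)$-smooth test functions [13]. Here it arises for a single $C^\infty$ loss. It is a product of two estimation errors, as in the structure-agnostic lower bounds of [14], although our smoothness class is known. The switching between models resembles rectangularity in robust dynamic programming [15], which we do not assume. The transport mechanism is that of a Brownian ratchet [16]. Combining information bounds with Hamming neighborhoods goes back to [17]. Estimates of the type in Lemma A.2 appear for related diffusions in [18, 19].

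## 4 Discussion and future works

In the model studied here, propagating ambiguity sets is statistically harder than covering the true trajectory once $d>2r+2$. MMD balls remain optimal among all shapes, but only if the kernel is allowed to change with the sample.

Algorithm 1 establishes a statistical rate, and we make no claim that it is computationally efficient. We leave open an efficient version, adaptation to unknown $r$, the logarithmic gap at $d=2r+2$, and matching bounds on noncompact state spaces.

## Appendix A. Estimates for the Koopman operator

### A.1 Set-up

For $a>0$, the space $\mathcal C^a$ is an algebra, is stable under composition with smooth functions, and satisfies $\|u\|_{\mathcal C^{a+2}}\le C(\|\Delta u\|_{\mathcal C^a}+\|u\|_\infty)$ [20, Chapter 2]. Uniformly over $\mathcal V$, we thus have $c\le\mu_V\le C$ and $\|\mu_V\|_{\mathcal C^r}\le C$.

The Gaussian bounds for diffusions with bounded drift [21] show that the transition densities at times $\tau/2$ and $\tau$ lie in $[c,C]$. By the min–max principle, the eigenvalues of $-L_V$ are within constant factors of those of $-\Delta$. In particular, there is $\gamma<1$ such that

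$$\|P_Vf-\mu_V(f)\|_{L^2(\mu_V)}\le\gamma\|f\|_{L^2(\mu_V)}\qquad(V\in\mathcal V).\tag{1}$$

**Lemma A.1.** *For $V\in\mathcal V$, we have $\|P_Vf\|_{\mathcal C^s}+\|L_VP_Vf\|_{\mathcal C^s}\le C\|f\|_2$.*

*Proof.* Let $\|f\|_2\le1$ and $u_n=L_V^nP_Vf=K_V^{\tau/2}(L_V^nK_V^{\tau/2}f)$. The spectral theorem and the density bound give $\|u_n\|_\infty\le C_n$. Moreover,

$$\Delta u_n=\nabla V\cdot\nabla u_n+u_{n+1}.$$

The $W^{2,p}$ estimates for bounded drift [22, Chapter 9] bound each $u_n$ in $\mathcal C^{3/2}$. If each $u_n$ is bounded in $\mathcal C^a$ with $a>1$, the right side is bounded in $\mathcal C^{\min\{a-1,r-1\}}$. Each $u_n$ is then bounded in $\mathcal C^{\min\{a+1,s\}}$. Finitely many repetitions prove the claim. ∎

**Lemma A.2.** *For $U,V\in\mathcal V$,*

$$\operatorname{KL}(J_V\|J_U)\le C\|V-U\|_\infty^2,\qquad\|P_Vf-P_Uf\|_2\le C\|V-U\|_\infty\|f\|_2 .$$

*Proof.* Let $\pi_V(x,y)$ be the symmetric transition density relative to $\mu_V$, and put $\zeta=\mu_V-\mu_U$. For smooth $f,g$, set $g_t=K_U^tg$ and $u_t=K_V^{\tau-t}f$. Integration by parts gives

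$$\frac d{dt}\int g_tu_t\mu_U=\int\zeta\,(\nabla g_t\cdot\nabla u_t+g_tL_Vu_t),$$

$$\frac d{dt}\int g_tu_t\mu_V=\int\zeta\,(\nabla g_t\cdot\nabla u_t+u_tL_Ug_t).$$

Integrate the first identity over $[0,\tau/2]$ and the second over $[\tau/2,\tau]$, and add $\int\zeta g_{\tau/2}u_{\tau/2}$ to their sum. The left side becomes

$$\iint g(x)f(y)\,\mu_U(x)\mu_V(y)\,(\pi_U-\pi_V)(x,y)\,dx\,dy .$$

For either potential, $K^t$ and $\nabla K^t$ have $L^2$ operator norm at most $Ct^{-1/2}$ when $t\le\tau/2$. By the eigenvalue comparison, $K^t$, $\nabla K^t$ and $LK^t$ have Hilbert–Schmidt norm at most $C$ when $\tau/2\le t\le\tau$. Each term on the right pairs an operator of the first kind with one of the second kind through multiplication by $\zeta$.

Since $t^{-1/2}$ is integrable, the bilinear form has Hilbert–Schmidt norm at most $C\|\zeta\|_\infty$. Hence $\|\pi_V-\pi_U\|_2\le C\|V-U\|_\infty$. The same bound follows for the transition densities and for $\|J_V-J_U\|_2$. Finally, $J_U\ge c$ and $\operatorname{KL}\le\chi^2$. ∎

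The two lemmas and the compactness of $\mathcal C^s\subset C^1$ imply that, for fixed $f$,

$$\|P_Vf-P_0f\|_{C^1}\to0\qquad\text{as }\|V\|_\infty\to0\text{ within }\mathcal V.\tag{2}$$

### A.2 Response to oscillations of the potential

Put $\mathsf k=\lceil r\rceil+1$ and $\chi=\Delta^{\mathsf k}\chi_0$, where $\chi_0\neq0$ is smooth, radial and supported in $\{|x|<1/2\}$. Then $\chi$ and its derivatives are orthogonal to all polynomials of degree at most $2r$. For a unit vector $v$, define

$$\psi=\Delta\chi,\qquad\tilde\psi=\Delta\partial_v\chi,\qquad\kappa=\int|\nabla\partial_v\chi|^2>0 .$$

Reflection symmetry and integration by parts give

$$\int\chi\nabla\psi=\int\partial_v\chi\,\nabla\tilde\psi=0,\qquad\int\chi\nabla\tilde\psi=\kappa v,\qquad\int\partial_v\chi\,\nabla\psi=-\kappa v.\tag{3}$$

Write $\phi_{h,z}(x)=\phi((x-z)/h)$. Given a cube $Q$, let $Z_h$ consist of the points $z\in h\mathbb Z^d$ whose ball of radius $h/2$ lies in $Q$. The corresponding bumps have disjoint supports, and $|Z_h|\asymp h^{-d}$ for small $h$.

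Suppose that $F=h^r\sum_{z\in Z_h}(a_z\psi_{h,z}+b_z\tilde\psi_{h,z})$ with $|a_z|,|b_z|\le1$. Then $\|F\|_\infty\le Ch^r$ and $\|\nabla^{\mathsf k}F\|_\infty\le Ch^{r-\mathsf k}$, so

$$2^{jr}\|\Pi_jF\|_\infty\le C\min\{(2^jh)^r,(2^jh)^{r-\mathsf k}\}.\tag{4}$$

**Lemma A.3.** *Let $V\in\mathcal V$, $u=P_Vf$ and $\phi\in\{\chi,\partial_v\chi\}$. Uniformly in $V$, $z$ and $h\le1$,*

$$h^{-d}\int u\,(\Delta\phi)_{h,z}=h^{2-d}\,\nabla u(z)\cdot\int\phi_{h,z}\nabla V+O(h^{s+1/2}\|f\|_2).$$

*Proof.* Let $\|f\|_2\le1$ and choose a noninteger $r'\in(r-1/2,r)$. By Lemma A.1 and Taylor's theorem, on the support of $\phi_{h,z}$ we have

$$\nabla V=q_1+O(h^{r'-1}),\qquad\nabla u-\nabla u(z)=q_2+O(h^{r'}),\qquad L_Vu=q_3+O(h^{r'}).$$

Here the $q_i$ are polynomials of degree at most $r$. Also $q_1=O(1)$ and $\nabla u-\nabla u(z)=O(h)$. Therefore

$$\Delta u-\nabla V\cdot\nabla u(z)=\nabla V\cdot(\nabla u-\nabla u(z))+L_Vu=q_1\cdot q_2+q_3+O(h^{r'}).$$

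The polynomial integrates to zero against $\phi_{h,z}$. The claim follows from $\int u\,(\Delta\phi)_{h,z}=h^2\int\phi_{h,z}\Delta u$. ∎

## Appendix B. Derivation of the lower bound in every geometry

**Lemma B.1.** *Fix $V$ with $\|V\|_{\mathcal C^r}\le R/2$ and a continuous nonconstant $f$. There is $c>0$ such that, for each $m$, some $U\in\mathcal V$ satisfies $|p_0^V(f)-p_0^U(f)|\ge cm^{-1/2}$ and, for every scheme, $\mathbb P_V(A_V\cap A_U)\ge1/4$.*

*Proof.* Choose a smooth $\phi$ whose covariance with $f$ under $p_0^V$ is nonzero. The derivative of $t\mapsto p_0^{V+t\phi}(f)$ at zero is minus this covariance. Take $U=V+c'm^{-1/2}\phi$ with $c'$ small. Then $U\in\mathcal V$ and the first claim holds.

By Lemma A.2 and Pinsker's inequality, $\mathbb P_U$ and $\mathbb P_V$ differ by at most $1/4$ on every event. Hence $\mathbb P_V(A_V\cap A_U)\ge1-2\alpha-1/4\ge1/4$. ∎

**Proof of Theorem 3.1.** Since $g_0=1$, on $A_V$ every $\mathcal M_i$ contains $\mu_V$. Lemma B.1 with $V=0$ and $f=\ell$ therefore settles the case $d\le2s$.

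Assume $d>2s$ and put $h=m^{-1/(2r+d)}$, so that $\varepsilon_m=h^{2r+1}$.

*Step 1: a family of potentials.* The function $P_0\ell$ is nonconstant. Choose a cube $Q$, a unit vector $v$ and constants such that $0<\beta\le\partial_vP_0\ell\le\beta'$ on $Q$. Set $\beta_z=\partial_vP_0\ell(z)$, $\delta=\beta/(8\beta')$ and $n=2|Z_h|\asymp h^{-d}$. For $\xi=(a,b)\in\{\pm1\}^n$, let

$$V_\xi=\epsilon h^r\sum_{z\in Z_h}(a_z\psi_{h,z}+b_z\tilde\psi_{h,z}).$$

By (4), $V_\xi\in\mathcal V$ when the constant $\epsilon$ is small. Write $\mu_\xi=\mu_{V_\xi}$ and $u_\xi=P_{V_\xi}\ell$. Lemma A.3, (2) and (3) give, uniformly in $\xi$ and $z$,

$$h^{-d}\int u_\xi\psi_{h,z}=\epsilon\kappa h^s(\beta_zb_z+o(1)),\qquad h^{-d}\int u_\xi\tilde\psi_{h,z}=\epsilon\kappa h^s(-\beta_za_z+o(1)).$$

Consequently,

$$\int u_{\xi'}V_\xi=\epsilon^2\kappa h^{2r+1+d}\,\Omega(\xi,\xi')+o(h^{2r+1}),\qquad\Omega(\xi,\xi')=\sum_z\beta_z(a_zb_z'-b_za_z').$$

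Since $\int V_\xi=0$, we have $\mu_\xi=1-V_\xi+O(h^{2r})$. Lemma A.2 gives $\|u_\xi-u_{\xi'}\|_2=O(h^r)$, and $h^{3r}=o(h^{2r+1})$. Thus any four sign vectors satisfy

$$\int(u_{\xi^3}-u_{\xi^4})(\mu_{\xi^1}-\mu_{\xi^2})=-\epsilon^2\kappa h^{2r+1+d}\,\Omega(\xi^1-\xi^2,\xi^3-\xi^4)+o(h^{2r+1}).\tag{5}$$

*Step 2: the tube is valid for many potentials.* Let $G$ be the data-dependent set of those $\xi$ for which $A_{V_\xi}$ occurs. Call $G$ *large* if $|G|\ge2^ne^{-\delta^2n/2}$.

Under $\mathbb P$, draw $\xi$ uniformly and then the data from $\mathbb P_{V_\xi}$. Under $\mathbb Q$, draw $\xi$ uniformly and the data independently from $\mathbb P_0$. Lemma A.2 gives

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le Cm\epsilon^2h^{2r}\le C\epsilon^2n .$$

The event $E=\{\xi\in G,\ G\text{ is not large}\}$ has $\mathbb Q(E)\le e^{-\delta^2n/2}$. By the data processing inequality,

$$\mathbb P(E)\le\frac{\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2}{\delta^2n/2}\le\frac14$$

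for small fixed $\epsilon$ and large $m$. Since $\mathbb P(\xi\in G)\ge3/4$, the set $G$ is large with $\mathbb P$-probability at least $1/2$. The same is then true under $\mathbb P_{V_\xi}$ for some $\xi$.

*Step 3: a large set contains opposite phases.* Fix data for which $G$ is large. The Hamming distance from a uniform sign vector to $G$ is 1-Lipschitz. By the bounded differences inequality, it deviates from its mean by $t$ in a given direction with probability at most $e^{-2t^2/n}$. The lower tail shows that the mean is at most $\delta n/2$. The upper tail then shows that the distance exceeds $\delta n$ with probability at most $e^{-\delta^2n/2}<1/4$.

For $\xi=(a,b)$, put $\xi^\perp=(-b,a)$. A union bound gives a vector $\xi$ for which $\xi,-\xi,\xi^\perp,-\xi^\perp$ are within distance $\delta n$ of points $\xi^1,\xi^2,\xi^3,\xi^4\in G$, respectively. We have $\Omega(\xi,\xi^\perp)=2\sum_z\beta_z\ge\beta n$. Changing one sign in either argument changes $\Omega$ by at most $2\beta'$. Therefore

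$$\Omega(\xi^1-\xi^2,\xi^3-\xi^4)\ge4(\beta n-4\beta'\delta n)=2\beta n.\tag{6}$$

*Step 4: conclusion.* Let $T\ge1$. Since $\xi^1,\xi^2\in G$, the set $\mathcal M_{T-1}$ contains $\mu_{\xi^1}$ and $\mu_{\xi^2}$. Since $\xi^3,\xi^4\in G$, the set $\mathcal M_T$ contains their images under both $P_{V_{\xi^3}}$ and $P_{V_{\xi^4}}$. The left side of (5) thus has modulus at most $2w(\mathcal M_T)$. By (6), the right side has modulus at least $ch^{2r+1}$ for large $m$. ∎

## Appendix C. Derivation of the lower bound for a fixed kernel

**Proof of Theorem 3.2.** Choose a nonconstant $f$ with $\|f\|_{\mathbb H}\le1$. The functions $P_0f$ and $P_0\ell$ are real analytic and nonconstant, so their gradients are both nonzero at some point. We can therefore choose $Q$, $v$ and $\beta>0$ such that each of $\partial_vP_0f$ and $\partial_vP_0\ell$ has constant sign and modulus at least $2\beta$ on $Q$.

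*Step 1: perturbations with small MMD.* Let $h_j=M^{-j}$ for $j\ge1$, with $M\ge2$ to be fixed. We abbreviate the subscript $(h_j,z)$ to $(j,z)$. Since $\int\tilde\psi=0$ and $k$ is uniformly continuous,

$$\|\mathcal E\tilde\psi_{j,z}\|_{\mathbb H}^2=\iint\big(k(x,y)-k(z,z)\big)\tilde\psi_{j,z}(x)\tilde\psi_{j,z}(y)\,dx\,dy=o(h_j^{2d}),$$

uniformly in $z$. For independent random signs, the expected squared norm of a signed sum is the sum of the squared norms. Hence there are signs $a_{j,z}$ for which

$$\sigma_j=\sum_{z\in Z_{h_j}}a_{j,z}\tilde\psi_{j,z}\qquad\text{satisfies}\qquad\|\mathcal E\sigma_j\|_{\mathbb H}=o(h_j^{d/2}).\tag{7}$$

Also $\int\sigma_j=0$ and $\|\sigma_j\|_\infty\le\|\tilde\psi\|_\infty$.

*Step 2: one potential that detects all of them.* Define

$$V=\epsilon\sum_{j\ge1}h_j^r\sum_{z\in Z_{h_j}}a_{j,z}\psi_{j,z}.$$

Summing (4) over the scales gives $\|V\|_{\mathcal C^r}\le C\epsilon$, uniformly in $M$ and the signs. By (2), we can fix $\epsilon$ so small that $\|V\|_{\mathcal C^r}\le R/2$ and, for both $u=P_Vf$ and $u=P_V\ell$, the derivative $\partial_vu$ has constant sign and modulus at least $\beta$ on $Q$.

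Consider $h_j^{-d}\int(\partial_v\chi)_{j,z}\nabla V$. The scales of $V$ contribute as follows.

- Scale $j$ contributes $-\epsilon\kappa h_j^{r-1}a_{j,z}v$, by (3).
- A scale $i>j$ contributes $O(\epsilon h_i^{r-1})$.
- A scale $i<j$ contributes $O(\epsilon h_j^{\mathsf k}h_i^{r-1-\mathsf k})$, by subtracting a Taylor polynomial of degree $\mathsf k-1$.

The last two kinds sum to $O(\epsilon h_j^{r-1}/M)$. Lemma A.3 now gives

$$a_{j,z}h_j^{-d}\int u\,\tilde\psi_{j,z}=\epsilon h_j^s\big(-\kappa\,\partial_vu(z)+O(1/M)\big)+O(h_j^{s+1/2}).$$

The implied constants do not depend on $M$ or the signs. Fix $M$ large and sum over $z$. For some $j_0$, we obtain

$$\min\{|\sigma_j(P_Vf)|,\ |\sigma_j(P_V\ell)|\}\ge c_1h_j^s\qquad(j\ge j_0).\tag{8}$$

If $P_Vf$ belonged to $\mathbb H$, then (7) would give $\sigma_j(P_Vf)=o(h_j^{d/2})$. This contradicts (8) because $s\le d/2$, and proves part 1.

*Step 3: every ball contains such a perturbation.* Consider a propagated tube of $k$-balls, and let $D_i$ be the MMD diameter of $\mathcal M_i$. The law $p_i^V$ belongs to $\mathcal M_i$ and has density at least $2c_0$, where $c_0>0$ does not depend on $i$.

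If $D_i>0$, choose $q\in\mathcal M_i$ with $\operatorname{MMD}(q,p_i^V)\ge D_i/3$. The midpoint $\bar p=(q+p_i^V)/2$ dominates $c_0\,dx$. If the ball has center $e$ and radius $\varrho$, the parallelogram law gives

$$\|\mathcal E\bar p-e\|_{\mathbb H}^2\le\varrho^2-D_i^2/36 .$$

Suppose that $\int\sigma=0$, $|\sigma|\le c_0$ and $\|\mathcal E\sigma\|_{\mathbb H}\le D_i/6$. After changing the sign of $\sigma$ if necessary, $\langle\mathcal E\sigma,\mathcal E\bar p-e\rangle_{\mathbb H}\le0$. Both $\bar p$ and $\bar p+\sigma$ are then probability measures in $\mathcal M_i$. Their images lie in $\mathcal M_{i+1}$, so

$$D_{i+1}\ge|\sigma(P_Vf)|,\qquad w(\mathcal M_{i+1})\ge|\sigma(P_V\ell)| .$$

Put $c_2=c_0/\|\tilde\psi\|_\infty$. For $D>0$, let $j(D)$ be the least $j\ge j_0$ with $c_2\|\mathcal E\sigma_j\|_{\mathbb H}\le D/6$. Taking $\sigma=c_2\sigma_{j(D_i)}$ and using (8) yields

$$\min\{D_{i+1},w(\mathcal M_{i+1})\}\ge\Psi(D_i),\qquad\Psi(D)=c_1c_2h_{j(D)}^s.\tag{9}$$

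*Step 4: iteration.* The function $\Psi$ is positive and nondecreasing. We claim that $\Psi(D)/D^\theta\to\infty$ as $D\to0$. Given $A>0$, let $j$ be the least index with $h_j^{d/2}\le AD$. For small $D$, (7) implies $j(D)\le j$. Thus $\Psi(D)\ge c_1c_2M^{-s}(AD)^\theta$, which proves the claim.

In particular, there is $D_*>0$ with $\Psi(D)\ge2\min\{D,D_*\}$ for all $D>0$. By (9), any positive initial diameter leads to $D_i\ge D_*$ for all large $i$. Hence $\liminf_Tw(\mathcal M_T)\ge2D_*$.

All diameters are at most $2\sup_xk(x,x)^{1/2}$. On this range, $\Psi(D)\ge c_3D^\theta$ for some $c_3\in(0,1]$. If $\theta<1$, iterating (9) gives

$$w(\mathcal M_T)\ge c_3^{1+\theta+\dots+\theta^{T-1}}\rho^{\theta^T}\ge c_3^{1/(1-\theta)}\rho^{\theta^T}.$$

This proves part 2.

Finally, apply Lemma B.1 to $V$ and $f$. On $A_V\cap A_U$, the sets form a propagated tube for $V$, and $\mathcal M_0$ contains both $p_0^V$ and $p_0^U$. Hence $\rho\ge cm^{-1/2}$, which proves part 3. ∎

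## Appendix D. Derivation of the matching schemes

### D.1 One-step estimation error

We have $1\le\omega_j\le1+j$ and $\sum_j\omega_j^{-2}\le C$. Uniformly in $m$,

$$c\|f\|_2\le\|f\|_m\le C\|f\|_{\mathcal C^s},\qquad\|g_0f\|_m\le C\|f\|_m.\tag{10}$$

For the last bound, note that $\omega_{j+1}/\omega_j\in[1/2,2]$. Shifting all frequencies by $\nu$ therefore increases $\|\cdot\|_m$ by a factor of at most $C(1+|\nu|)^{s+1}$. It remains to sum over the Fourier series of $g_0$.

**Lemma D.1.** *Uniformly over $V\in\mathcal V$, we have $\mathbb E_V[\hat J-J_V]\le C\bar\varepsilon_m$, where $[\cdot]$ is the norm of Section 3.3.*

*Proof.* Let $\|g\|_{\mathcal C^s}\le1$ and $\|f\|_m\le1$. By reversibility, the bias is

$$J_V(g,f)-J_V(S_Ng,S_Nf)=\int(g-S_Ng)\,\mu_VP_Vf+\int(f-S_Nf)\,\mu_VP_VS_Ng .$$

The products $\mu_V\cdot P_Vf$ and $\mu_V\cdot P_VS_Ng$ are bounded in $\mathcal C^r$ by Lemma A.1. Only neighboring frequency blocks interact, so the bias is at most

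$$C\sum_{j>N}\omega_j2^{-j(r+s)}\le C\varepsilon_m .$$

For $i,j\le N$, let $Y_{ij}$ be the supremum of

$$\Big|\frac1m\sum_lg(x_l)f(y_l)-J_V(g,f)\Big|$$

over $g\in\mathcal T_i$ with $\|g\|_\infty\le1$ and $f\in\mathcal T_j$ with $\|f\|_2\le1$. Put

$$\Lambda=\sup\Big\{\frac1m\sum_lf(y_l)^2:\ f\in\mathcal T_N,\ \|f\|_2\le1\Big\}.$$

For independent positive semidefinite $D\times D$ matrices $X_l$ of norm at most $b$, the matrix Chernoff bound [23, Theorem 5.1.1] gives $\mathbb E\|\sum X_l\|\le2\|\sum\mathbb EX_l\|+b\log D$. Apply it to the empirical Gram matrix of an orthonormal basis of $\mathcal T_N$, with $D=\dim\mathcal T_N\le Cm^{d/(2r+d)}$ and $b=D/m$. This yields $\mathbb E\Lambda\le C$.

Now symmetrize $Y_{ij}$ with independent random signs. Conditionally on the data, each signed average is sub-Gaussian with variance proxy $\Lambda/m$. The two unit balls have $1/4$-nets of sizes at most $9^{\dim\mathcal T_i}$ and $9^{\dim\mathcal T_j}$. By bilinearity, the supremum is at most twice the maximum over the nets. Hence

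$$\mathbb EY_{ij}\le Cm^{-1/2}(2^{id/2}+2^{jd/2}).$$

The expected stochastic error is therefore at most

$$\sum_{i,j\le N}2^{-is}\omega_j2^{-js}\,\mathbb EY_{ij}\le Cm^{-1/2}\sum_{j\le N}\omega_j2^{j(d/2-s)}.$$

The last sum is $O(1)$ if $d<2s$ and $O(N^2)$ if $d=2s$. If $d>2s$, it is $O(2^{N(d/2-s)})$ because $\omega_j\le1+N-j$. Each case gives $C\bar\varepsilon_m$. ∎

By the proof of Lemma A.2, $[\hat J-J_U]$ is continuous in $U$ for the supremum norm. The potential $U$ in Algorithm 1 can thus be chosen measurably from a countable dense subset of $\mathcal V$. Write $\|\sigma\|_*=\sup_{\|f\|_m\le1}|\sigma(f)|$.

**Lemma D.2.** *With $\mathbb P_V$-probability at least $1-\alpha/2$,*

$$\|\mu_V-\mu_U\|_*+\|p_0^V-p_0^U\|_*+\sup_{i\ge0}\|p_i^UP_V-p_{i+1}^U\|_*\le C\bar\varepsilon_m.\tag{11}$$

*Proof.* By Lemma D.1 and Markov's inequality, with that probability

$$[J_U-J_V]\le2[\hat J-J_V]+1/m\le C\bar\varepsilon_m .$$

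Taking $g=1$ bounds the first term of (11). The second is then bounded using (10) and $p_0^V(f)=\mu_V(g_0f)/\mu_V(g_0)$.

For the third, put $g=g_i^U$. By Lemma A.1, this function is bounded in $\mathcal C^s$ uniformly in $i$. We have

$$(p_i^UP_V-p_{i+1}^U)(f)=(\mu_U-\mu_V)(g\,P_Vf)+(J_V-J_U)(g,f).$$

Since $\|g\,P_Vf\|_m\le C\|g\,P_Vf\|_{\mathcal C^s}\le C\|f\|_m$, both terms are at most $C\bar\varepsilon_m\|f\|_m$. ∎

### D.2 Multistep propagation

**Proof of Theorem 3.3.** We check validity on the event (11).

*Part 1.* The functions $\mu_U-\mu_V$ are bounded in $\mathcal C^r$, and (11) makes each fixed Fourier coefficient tend to zero. Hence $\|\mu_U/\mu_V-1\|_\infty=o(1)$, uniformly on this event.

Let $f$ be in the unit ball of the learned RKHS, and put

$$u=P_Vf-\mu_V(f),\qquad u'=S_{\lceil\log_2m\rceil}u .$$

Since $\mu_U(f^2)\le1$, Lemma A.1 gives $\|u\|_{\mathcal C^s}\le C$, with $C$ independent of $\eta$. Thus $\|u-u'\|_\infty\le C/m$. By (1) and (10),

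$$\|u'\|_{\mathbb H}^2\le(\gamma+o(1))^2+C\eta\le\gamma_1^2$$

for some $\gamma_1<1$, once $\eta$ is fixed small and $m$ is large. For all laws $p,q$, it follows that

$$\operatorname{MMD}(pP_V,qP_V)\le\gamma_1\operatorname{MMD}(p,q)+C/m .$$

The learned MMD is bounded by $\eta^{-1/2}\|\cdot\|_*$. By (11), the ball of radius $\varrho$ around $p_i^U$ is therefore mapped into the ball of radius $\gamma_1\varrho+C\bar\varepsilon_m$ around $p_{i+1}^U$. For large $C_0$, the sets of Algorithm 1 satisfy all inclusions, and $p_0^V\in\mathcal M_0$.

The function $S_{\lceil\log_2m\rceil}\ell$ has bounded RKHS norm and is uniformly within $C/m$ of $\ell$. Every width is thus at most $C\bar\varepsilon_m$.

*Part 2.* For $d<2s$, the norm $\|\cdot\|_m$ does not depend on $m$. The squared norm $\|f\|_2^2+\eta\|f\|_m^2$ defines a translation-invariant kernel. Its Fourier coefficients are summable because $\sum_j2^{jd}\omega_j^24^{-js}<\infty$, so it is continuous.

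By Lemma A.1 and (10), $P_V$ is bounded on this RKHS, uniformly in $V$. Balls around $p_i^U$ with $\varrho_0=Cm^{-1/2}$ and $\varrho_{i+1}=C\varrho_i+Cm^{-1/2}$ therefore form a propagated tube. If $R$ is small, $\mu_V$ is uniformly close to 1. The argument of part 1 then applies with Lebesgue measure in place of $\mu_U$ and without truncation. It replaces the factor $C$ of $\varrho_i$ by $\gamma_1<1$. Since $\ell\in\mathbb H$, the width bounds follow.

*Part 3.* For $d\ge2s$, use

$$\|f\|_{\mathbb H}^2=\sum_j(1+j)^22^{jd}\|\Pi_jf\|_2^2 .$$

The kernel again has summable Fourier coefficients. Also $\ell\in\mathbb H$ and $\|f\|_m\le\|f\|_{\mathbb H}$.

Let $\operatorname{MMD}(p,q)\le\varrho$ and $\|f\|_{\mathbb H}\le1$. Bound each block of $P_Vf$ either in supremum norm or in $\mathbb H$. Lemma A.1 gives

$$|(p-q)(P_Vf)|\le C\sum_j2^{-js}\min\{1,(1+j)2^{jd/2}\varrho\}\le C\varrho^\vartheta,\tag{12}$$

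because $\min\{1,x\}\le x^\vartheta$ and $\vartheta d/2<s$.

Center the first ball at $\hat p_0=\sum_lg_0(x_l)\delta_{x_l}/\sum_lg_0(x_l)$. The kernel is bounded and $g_0$ is bounded above and away from zero. The variance bound for sample means thus gives $\operatorname{MMD}(\hat p_0,p_0^V)\le\varrho_0:=Cm^{-1/2}$ with probability at least $1-\alpha/2$. Center the later balls at $p_i^U$, with

$$\varrho_{i+1}=C\varrho_i^\vartheta+C\bar\varepsilon_m .$$

For $i\ge1$, the inclusions follow from (11) and (12). For $i=0$, every law in $\mathcal M_0$ is within $2\varrho_0$ of $p_0^V$. We apply (12) together with $\|p_0^VP_V-p_1^U\|_*\le C\bar\varepsilon_m$, which follows from (11) and the boundedness of $P_V$ in $\|\cdot\|_m$.

Finally, $d\ge2s$ implies $(2r+1)/(2r+d)\ge s/d$, so $\bar\varepsilon_m\le Cm^{-\vartheta/2}$. Choose $A$ with $A\ge CA^\vartheta+C$. Induction gives $\varrho_T\le Am^{-\vartheta^T/2}$, and $w(\mathcal M_T)\le2\|\ell\|_{\mathbb H}\varrho_T$. ∎
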